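# Sharp learning rates of $l^q$ coefficient regularization with Gaussian kernel, uniformly in $0\le q<\infty$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Zeng, Fang and Xu showed that $l^q$ coefficient regularization with the Gaussian kernel learns Hölder functions at the same almost optimal rate for every fixed $q>0$. We determine how much the choice of $q$ can gain when the regression function is spatially inhomogeneous. On a ball of the Besov space $B^r_{p,\infty}$, with $1\le p<2$ and $r\ge d/p$, the best rate obtainable from $m$ samples is
$$m^{-\frac{2r}{2r+d}}+m^{-\frac{3s}{3s+d}}+\Big(\frac{\min\{q,1\}^{d/2}}{m}\Big)^{\frac{2s}{2s+d}},\qquad s=r-\frac dp+\frac d2,$$
up to a factor $m^{o(1)}$ and uniformly in $0\le q<\infty$. Thus no fixed $q>0$ improves on the exponent of linear estimators, while letting $q$ decrease with $m$ gains a power of $m$. The gain stops at a new exponent, $3s/(3s+d)$. The minimax exponent is attainable with a single kernel width if and only if $r\ge3d(1/p-1/2)$. The lower bound also holds when the width and the regularization parameter are chosen from the data.

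## 1. Introduction

Many regression functions are regular on most of their domain and rough in a few places. To learn them efficiently, an estimator has to spend its degrees of freedom where they are needed. This is a main reason for using sparse penalties, and for wavelet expansions it is known to succeed [8].

For kernel expansions, the corresponding method is coefficient regularization in the sample dependent hypothesis space [4]. Given samples $\mathbf z=(x_i,y_i)_{i=1}^m$, put
$$G_\sigma(x,x')=\exp\{-|x-x'|^2/\sigma^2\},\qquad f_a=\sum_{i=1}^ma_iG_\sigma(x_i,\cdot).$$
The $l^q$ regularizer is $f_{\mathbf z,\lambda,q}=f_a$, where $a\in\mathbf R^m$ is a global minimizer of
$$\frac1m\sum_{i=1}^m(f_a(x_i)-y_i)^2+\lambda\sum_{i=1}^m|a_i|^q.\tag{1}$$
We include $q=0$, for which the last sum counts the nonzero coefficients.

### 1.1 Problem setting

Lin, Zeng, Fang and Xu [1] obtained the rate $m^{-2r/(2r+d)+\varepsilon}$ for the clipped estimator (1), for every fixed $0<q<\infty$, when the regression function is Hölder smooth of order $r$. They suggested that $q$ may therefore be selected on grounds other than generalization.

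On a Hölder class, linear estimators already attain the minimax exponent, so sparsity has nothing to gain there. Also, the constant in [1] depends on $q$. We therefore pass to larger classes, which have the same minimax exponent but on which linear estimators are suboptimal. Does the rate of [1] extend to these classes, and how does the best rate depend on $m$ and $q$ jointly?

### 1.2 Related work and our contribution

Rates independent of $q$ are also known for specially constructed kernels [2, 3]. Upper bounds for general kernels and fixed $0<q\le1$ are given in [5]. For Gaussian kernels with Hilbert space regularization, optimal or almost optimal rates under homogeneous smoothness are found in [6, 7]. Hangelbroek and Ron [9] proved optimal nonlinear approximation rates for Gaussians, but their terms have different widths, whereas (1) has only one.

We give matching upper and lower bounds for (1) in every dimension, uniformly in $q$. For functions of bounded variation on $[0,1]$ and $0\le q\le1$, the rate is
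$$q^{1/4}m^{-1/2}+m^{-3/5}.$$
On this class linear estimators attain $m^{-1/2}$ and the minimax rate is $m^{-2/3}$. To our knowledge, both the dependence on $q$ and the limiting exponent are new.

### 1.3 Organization

Section 2 states and discusses the results. Section 3 proves the upper bound and Section 4 the lower bound.

## 2. Generalization capability as a function of $q$

### 2.1 The statistical framework

The samples are drawn independently from a distribution $\rho$ on $\mathbf I^d\times[-M,M]$, where $\mathbf I^d=[0,1]^d$. Let $\rho_X$ be the marginal and $f_\rho$ the regression function. Write $\mathcal E(f)=\int(f(x)-y)^2d\rho$, and let $\mathcal E_{\mathbf z}$ be its empirical version. Then $\mathcal E(f)-\mathcal E(f_\rho)=\|f-f_\rho\|_\rho^2$, where $\|\cdot\|_\rho$ is the norm of $L^2(\rho_X)$. As in [1], the estimator is clipped to $[-M,M]$ by the map $\pi_M$.

Fix $1\le p<2$, $r\ge d/p$, $c_0>0$ and $\kappa\ge1$, and set
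$$s=r-d(1/p-1/2),\qquad\text{so that } d/2\le s<r.$$
Let $F=\sum_{j\ge0}F_j$ be a standard real Littlewood–Paley decomposition on $\mathbf R^d$, with $\widehat F_j$ supported in $\{|\omega|\le2^{j+1}\}$. The norm of $B^r_{p,\infty}$ is $\sup_j2^{jr}\|F_j\|_p$.

Let $\mathcal M$ be the class of distributions such that $\rho_X$ has a density between $1/\kappa$ and $\kappa$, and $f_\rho$ is the restriction of a function of $B^r_{p,\infty}$ norm at most $c_0$.

### 2.2 Learning rate analysis

With $\bar q=\min\{q,1\}$, define
$$\Psi(m,q)=\max\Big\{m^{-\frac{3s}{3s+d}},\ (\bar q^{\,d/2}/m)^{\frac{2s}{2s+d}}\Big\},\qquad\Phi(m,q)=\max\Big\{m^{-\frac{2r}{2r+d}},\ \Psi(m,q)\Big\}.$$
The constants below may depend on $d,r,p,c_0,\kappa,M$, but not on $q$.

**Theorem 1.** *There are constants $C,C_1,C_2,m_0$ with the following property. Let $m\ge m_0$ and $0\le q<\infty$, and choose*
$$\sigma=(m\Phi(m,q))^{-1/d},\qquad\lambda=C_1M^{2-q}m^{-1-C_2q}\log m.$$
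*Then, for any measurable choice of minimizer in (1),*
$$\sup_{\rho\in\mathcal M}\mathbf E\|\pi_Mf_{\mathbf z,\lambda,q}-f_\rho\|_\rho^2\le(\log m)^C\,\Phi(m,q).$$

**Theorem 2.** *Let $\varepsilon>0$. For every $m\ge m_0(\varepsilon)$ and every $0\le q<\infty$ there is $\rho\in\mathcal M$, with uniform marginal, such that with probability at least $1-1/m$,*
$$\|\pi_Mf_{\mathbf z,\lambda,q}-f_\rho\|_\rho^2>m^{-\varepsilon}\,\Psi(m,q)$$
*simultaneously for all $0<\sigma\le1$, all $\lambda>0$ and all minimizers of (1).*

Every estimator has worst-case risk at least $cm^{-2r/(2r+d)}$ on $\mathcal M$. This is the classical bound from disjoint bumps, Assouad's lemma and responses $\pm M$; see [14, Chapter 3] and [18, Chapter 2]. Combining it with the two theorems gives, for $m\ge m_0(\varepsilon)$ and all $q\ge0$,
$$m^{-\varepsilon}\Phi(m,q)\le\inf_{0<\sigma\le1,\ \lambda>0}\ \sup_{\rho\in\mathcal M}\mathbf E\|\pi_Mf_{\mathbf z,\lambda,q}-f_\rho\|_\rho^2\le(\log m)^C\Phi(m,q).\tag{2}$$
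The infimum may also be taken over data-dependent choices of $(\sigma,\lambda)$, such as cross-validation.

### 2.3 Remarks

#### 2.3.1 The exponent $q$ and the rate

For $q=m^{-\beta}$ with $\beta\ge0$, the learning exponent in (2) is
$$\min\Big\{\frac{2r}{2r+d},\ \frac{3s}{3s+d},\ \frac{(2+\beta d)s}{2s+d}\Big\}.$$

- Every fixed $q>0$, convex or not, gives $2s/(2s+d)$. This is the exponent of linear estimators [8].
- If $r\ge3d(1/p-1/2)$, the minimax exponent is attained exactly when $\beta\ge\frac{2(r-s)}{s(2r+d)}$. It is also attained by $q=0$.
- If $r<3d(1/p-1/2)$, no choice of $q$ attains it, and the best exponent is $3s/(3s+d)$.

For example, let $d=p=1$ and $r=2$. Every fixed $q>0$ gives $m^{-3/4}$, while $q\le m^{-2/15}$ gives the minimax rate $m^{-4/5}$.

#### 2.3.2 Roles of the width and the penalty

The following informal count explains (2). Covering the cube with $n$ terms requires $\sigma\gtrsim n^{-1/d}$. Resolving a feature of size $\sigma/R$ takes about $R^{2d}$ terms centred at sample points, with coefficients of size about $e^{R^2}$.

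The budget of $n$ terms thus imposes $R\lesssim n^{1/(2d)}$, and the penalty imposes $R\lesssim\bar q^{-1/2}$. These two restrictions produce the two terms of $\Psi$.

#### 2.3.3 Scope

The theorems concern global minimizers, widths at most one, and marginals with density bounded above and below. The gain for small $q$ uses very large coefficients that nearly cancel. We do not claim that it can be realized by an efficient or numerically stable algorithm.

### 2.4 Comparisons

#### 2.4.1 Rates independent of $q$

Our results are consistent with [1–3]. The exponent is again the same for all fixed $q>0$. On Besov classes, however, this common exponent is suboptimal, and the independence is not uniform in $q$.

#### 2.4.2 Gaussians of one width

Mhaskar [10] studied conditions under which Gaussian networks approximate no better than linear processes. Erdélyi [11] proved Bernstein inequalities for univariate sums of shifted Gaussians. In several variables, nearly coincident collinear centres produce Hermite functions, which is used in [12] to disprove isotropic Bernstein inequalities.

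Proposition 4 below shows that no subset of a random sample behaves in this way. Every $\nu\times\nu$ principal submatrix of the kernel matrix has least eigenvalue at least $m^{-C\nu^{1/d}}$. The order $\nu^{1/d}$ is known for one fixed generic configuration in the flat limit; see [13] and its references. We need a nonasymptotic bound for all subsets at once.

#### 2.4.3 Methods

The decomposition into approximation, hypothesis and sample errors follows [1, 4]. We also use norming sets [19], the sample compression argument [20], and the Fourier method for kernel eigenvalues [21]. The proofs of Lemma 4 and Proposition 7 use the classical two-constants theorem and Prony's rank argument, respectively.

## 3. Proof of Theorem 1

### 3.1 Notation and auxiliary lemmas

By rescaling we take $M=1$. Throughout, $L=\log m$ and $m$ is large. Constants $C,c>0$, thresholds for $m$ and $o(\cdot)$ terms are uniform in $q,\sigma,\lambda$. Cubes are parallel to the axes, and $\|\cdot\|_Q$ is the supremum norm on $Q$. Put
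$$w(K)=\min\{1,\sigma\sqrt K\},\qquad W(K)=K/w(K)=\max\{K,\sqrt K/\sigma\}.$$
Each $f_a$ is entire, and
$$|f_a(z)|\le\|a\|_1e^{|\operatorname{Im}z|^2/\sigma^2},\qquad z\in\mathbf C^d.\tag{3}$$

Let $\mathcal P_k$ denote the real polynomials of degree at most $k$, and $\|P\|_*$ the sum of the absolute values of the coefficients of $P$. We use three standard facts.

**(F1)** If $P\in\mathcal P_k$ and $E$ is a subset of positive measure of a cube $Q$, then $\|P\|_Q\le(4d|Q|/|E|)^k\|P\|_E$ [16].

**(F2)** For $P\in\mathcal P_k$, Chebyshev expansion gives $\|P\|_*\le C^k\|P\|_{\mathbf I^d}$. Hence, if $Q$ has side $\ell$ and contains $0$, then $|P(u)|\le(C+C|u|/\ell)^k\|P\|_Q$ for $u\in\mathbf C^d$.

**(F3)** Let $V$ be a fixed linear space of functions of dimension at most $N$. On any $m$ points, $\pi_1V$ has an $m^{-2}$-net in the maximum norm with at most $m^{CN}$ elements. For an independent sample $\mathbf z'$ of size $m'\le m$, with probability at least $1-m^{-3N}$, every $f\in V$ satisfies
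$$\mathcal E(\pi_1f)-\mathcal E(f_\rho)\le2\{\mathcal E_{\mathbf z'}(\pi_1f)-\mathcal E_{\mathbf z'}(f_\rho)\}+CNL/m'.$$
See [14, Theorems 9.4, 9.5 and 11.4].

Order the monomials by degree, and let $\Pi_t$ be the span of the first $\lfloor3t/4\rfloor+1$ of them.

**Lemma 1.** *With probability at least $1-m^{-2}$ the inputs have the following properties.*

*(a) They are $m^{-5}$-separated. Every cube $Q$ contains at most $C(m|Q|+L)$ of them, and at least $cm|Q|$ if $Q\subset\mathbf I^d$ and $m|Q|\ge CL$.*

*(b) If $k\ge1$, $Q\subset\mathbf I^d$ and $m|Q|\ge Ck^dL$, then $\|P\|_Q\le(8d)^k\max_{x_i\in Q}|P(x_i)|$ for all $P\in\mathcal P_k$.*

*(c) For every set $T$ of $t\ge1$ indices and every $P\in\Pi_t$,*
$$\max_{i\in T}|P(x_i)|\ge\theta_t\|P\|_*,\qquad\theta_t:=m^{-Ct^{1/d}}.$$

*Proof.* Part (a) follows from a union bound over pairs and the relative Vapnik–Chervonenkis inequalities for cubes.

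By (F1), the set $\{x\in Q:|P(x)|\ge(8d)^{-k}\|P\|_Q\}$ has measure at least $|Q|/2$. These sets form a class of VC dimension at most $Ck^d$. By the $\varepsilon$-net theorem [17], with probability at least $1-m^{-4}$ every such set of measure at least $Ck^dL/m$ contains an input. A union bound over $k\le m$ proves (b).

For (c), let $N=\dim\Pi_t$, and let $D=\lceil Ct^{1/d}\rceil$ bound the degrees in $\Pi_t$. For $j\le N$ and an index set $T'$, consider the polyhedron of those $P\in\Pi_t$ whose $j$th coefficient is $1$ and which satisfy $|P(x_i)|\le m^{-40D}$ for $i\in T'$. If it is nonempty, let $P_{j,T'}$ be its element of least Euclidean coefficient norm.

If (c) fails for $T$, then $P_{j,T}$ exists for some $j$. The optimality conditions and Carathéodory's theorem for cones in dimension $N-1$ give $P_{j,T}=P_{j,T'}$ for some $T'\subset T$ with $|T'|=N-1$.

The polynomial $P_{j,T'}$ depends only on the inputs indexed by $T'$. By (F1) and (F2), the set $\{|P_{j,T'}|\le m^{-40D}\}$ has $\rho_X$-measure at most $Cm^{-40}$. It must contain the inputs indexed by $T\setminus T'$, of which there are at least $t/4$. Summing over $t,j,T,T'$ bounds the failure probability by
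$$\sum_{t\ge1}t(2m)^t(Cm^{-40})^{t/4}\le m^{-3}.\qquad\square$$

Call this event $\mathcal A$. The next lemma produces frequencies much higher than $1/\sigma$.

**Lemma 2.** *There is $c_1>0$ such that the following holds on $\mathcal A$. Let $k\ge1$ be an integer with $W(k)^d\le m/L^2$, and let $t_0\in\mathbf I^d$. Let*
$$g(x)=\operatorname{Re}\int G_\sigma(x,t)e^{\mathrm i\omega\cdot x}\,d\mu(t,\omega),$$
*where $\mu$ is a complex measure on $\{|t-t_0|\le c_1w(k),\ |\omega|\le c_1W(k)\}$ of total variation $\|\mu\|$. Then some $a$ with at most $(k+1)^d$ nonzero entries satisfies*
$$\|f_a-g\|_{\mathbf I^d}\le e^{-k}\|\mu\|,\qquad\|a\|_1\le(C\max\{1,\sigma^2k\})^k\|\mu\|.$$

*Proof.* Translate so that $t_0=0$. Write $w=w(k)$ and $U=\sigma^2k/w$, so that $U/w=\max\{1,\sigma^2k\}$. With $\Gamma_x(u)=\exp\{(2x\cdot u-|x|^2)/\sigma^2\}$ we have
$$G_\sigma(x,t)e^{\mathrm i\omega\cdot x}=e^{-|t|^2/\sigma^2}\Gamma_x(t+\mathrm i\sigma^2\omega/2).$$
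On the support of $\mu$, the argument of $\Gamma_x$ has norm at most $2c_1U$.

Let $T_x\in\mathcal P_k$ be the Taylor polynomial of $\Gamma_x$ at $0$. For $|x|\le\sqrt d$ and $j\ge k$,
$$e^{-|x|^2/\sigma^2}|x|^j\le\min\{\sqrt d,\sigma\sqrt j\}^j\le(\sqrt d\,wj/k)^j.$$
Since $j!\ge(j/e)^j$, it follows that
$$|\Gamma_x(u)-T_x(u)|\le(2e\sqrt d\,|u|/U)^k\qquad\text{if }4e\sqrt d\,|u|\le U.\tag{4}$$

Take a cube $Q$ of side $c_1w$ that lies in the domain and contains $t_0$. By (F2) and Lemma 1(b), the functional
$$\Lambda(P)=\operatorname{Re}\int e^{-|t|^2/\sigma^2}P(t+\mathrm i\sigma^2\omega/2)\,d\mu$$
on $\mathcal P_k$ is bounded by $(C'U/w)^k\|\mu\|\max_{x_i\in Q}|P(x_i)|$, with $C'$ independent of $c_1$. By Hahn–Banach,
$$\Lambda(P)=\sum_{x_i\in Q}\beta_iP(x_i),\qquad\|\beta\|_1\le(C'U/w)^k\|\mu\|.$$
By Carathéodory's theorem, $\beta$ may be chosen with at most $\dim\mathcal P_k$ nonzero entries.

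Put $a_i=\beta_ie^{|x_i|^2/\sigma^2}$, so that $f_a(x)=\sum_i\beta_i\Gamma_x(x_i)$. The bound on $\|a\|_1$ follows from $|x_i|^2\le d\sigma^2k$ on $Q$. Taking $P=T_x$ and using (4) twice gives
$$|f_a(x)-g(x)|\le\{(2edC'c_1)^k+(4e\sqrt d\,c_1)^k\}\|\mu\|.$$
This is at most $e^{-k}\|\mu\|$ when $c_1$ is small. $\square$

By a *piecewise polynomial space* we mean the functions that belong to $\mathcal P_k$ on each of $l^d$ equal subcubes of $\mathbf I^d$.

**Lemma 3.** *Let $K\ge L$. There is a piecewise polynomial space of dimension at most $CW(K)^d$, independent of the sample, which approximates every $f_a$ with $\|a\|_1\le e^K$ to within $m^{-2}$ on $\mathbf I^d$.*

*Proof.* Take $k=\lceil5K\rceil$ and $l=\lceil e\sqrt d/w(K)\rceil$. By (3), $|f_a|\le e^{2K}$ on the complex ball of radius $w(K)$ about the centre of each subcube. Cauchy's estimates bound the Taylor remainder on that subcube by $e^{2K-k}\le m^{-2}$. $\square$

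### 3.2 Error decomposition

In the rest of this section let
$$n=m\Phi(m,q),\qquad\sigma=n^{-1/d},\qquad R=\min\{\sigma^{-1/2},\bar q^{-1/2}\},\qquad A=m^{C_2}.$$
Thus $\lambda=C_1LA^{-q}/m$. The definition of $\Phi$ gives
$$m^{d/(2r+d)}\le n\le\sqrt m,\qquad\sigma^{2r}\le\Phi,\qquad\sigma^{3s}\le(\sigma/R)^{2s}\le\Phi.\tag{5}$$

Let $F$ extend $f_\rho$ with norm at most $c_0$. Let $J$ be the largest integer with $2^J\sigma\le R$. For $0\le j\le J$ put
$$R_j=\max\{1,2^j\sigma\},\qquad N_j=\lceil nR_j^{-2d}\rceil\le2nR_j^{-2d}.$$
Among the dyadic subcubes $Q$ of $\mathbf I^d$ of side $2^{-j}$, keep the $N_j$ with the largest $\|F_j\|_Q$, or all of them if there are fewer. Call their union $X_j$. Note that $X_j=\mathbf I^d$ when $2^j\sigma\le1$.

Let $X_j'$ be the $2\sigma\sqrt{dL}$-neighbourhood of $X_j$ in $\mathbf R^d$, and define
$$\chi_j(x)=(\pi\sigma^2)^{-d/2}\int_{X_j'}G_\sigma(x,t)\,dt,\qquad f_0=\sum_{j=0}^J\chi_jF_j.$$
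For a minimizer $a$ we then have
$$\mathcal E(\pi_1f_a)-\mathcal E(f_\rho)=2\mathcal D+2\mathcal H+\mathcal S,\tag{6}$$
where
$$\begin{aligned}
\mathcal D&=(1+1/m)\mathcal E_{\mathbf z}(f_0)-\mathcal E_{\mathbf z}(f_\rho),\\
\mathcal H&=\mathcal E_{\mathbf z}(\pi_1f_a)+\lambda\textstyle\sum_i|a_i|^q-(1+1/m)\mathcal E_{\mathbf z}(f_0),\\
\mathcal S&=\mathcal E(\pi_1f_a)-\mathcal E(f_\rho)-2\{\mathcal E_{\mathbf z}(\pi_1f_a)-\mathcal E_{\mathbf z}(f_\rho)+\lambda\textstyle\sum_i|a_i|^q\}.
\end{aligned}$$

### 3.3 Approximation error estimation

**Proposition 1.** $\mathbf E\mathcal D\le CL^2\Phi$.

*Proof.* The Nikolskii and Plancherel–Pólya inequalities [15, Chapter 1] give
$$\|F_j\|_2\le C2^{-js},\qquad\sum_Q\|F_j\|_Q^p\le C2^{j(d-rp)}.$$
So the levels $j>J$ contribute at most $C(\sigma/R)^s$ in $L^2$.

After its $N$ largest entries are removed, a sequence has $l^2$ norm at most $N^{1/2-1/p}$ times its original $l^p$ norm. Hence, for $j\le J$ with $2^j\sigma>1$,
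$$\|F_j\|_{L^2(\mathbf I^d\setminus X_j)}\le C2^{-js}N_j^{-(r-s)/d}\le C\sigma^rR_j^{2r-3s}\le C(\sigma^r+\sigma^{3s/2}).$$
Also $0\le\chi_j\le1$, with $\chi_j\ge1-m^{-2}$ on $X_j$. Since $J\le CL$, (5) gives $\|f_0-f_\rho\|_\rho^2\le CL^2\Phi$. Finally, $f_0$ is deterministic, so $\mathbf E\mathcal D\le2\|f_0-f_\rho\|_\rho^2+4/m$. $\square$

### 3.4 Hypothesis error estimation

**Proposition 2.** *If $C_2$ is large enough, then $\mathcal H\le C(1+C_1)L^{d+2}\Phi$ on $\mathcal A$.*

*Proof.* Split $X_j'$ into at most $CN_j$ pieces, each contained in a ball of radius $C\sigma\sqrt L$ centred in $\mathbf I^d$. By Fourier inversion, the corresponding part of $\chi_jF_j$ has the form in Lemma 2, with
$$|\omega|\le2R_j/\sigma,\qquad\|\mu\|\le CL^{d/2}\|\widehat F_j\|_1\le CL^{d/2}2^{j(d/2-s)}\le CL^{d/2}.$$
Take $k_j=\lceil C_3(R_j^2+L)\rceil$ with $C_3$ large. Then $\sigma^2k_j\le1$ and $W(k_j)^d\le Cn^{3/2}\le m/L^2$, so the lemma applies.

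Summing over pieces and levels gives $a^*$ with $\|f_{a^*}-f_0\|_{\mathbf I^d}\le1/m$. The number of its nonzero entries is at most $C\sum_jN_jk_j^d\le CL^{d+1}n$. If $C_2$ is large, these entries satisfy $|a_i^*|\le Ae^{C(R^2-1)}$.

For every $q\ge0$ we have $q(R^2-1)\le1$. Therefore $\sum_i|a_i^*/A|^q\le CL^{d+1}n$. Clipping does not increase $\mathcal E_{\mathbf z}$, and
$$\mathcal E_{\mathbf z}(f_{a^*})\le(1+1/m)\mathcal E_{\mathbf z}(f_0)+2/m.$$
Comparing $a$ with $a^*$ in (1) finishes the proof. $\square$

### 3.5 Sample error estimation

**Proposition 3.** *If $C_1$ is large enough, then $\mathcal S\le CL^{d/2+1}\Phi$ with probability at least $1-1/m$.*

*Proof.* Let $V_0$ be the space of Lemma 3 for $K=\log(mA)$. Its dimension is at most $CnL^{d/2}$. For an index set $S$, let
$$V_S=V_0+\operatorname{span}\{G_\sigma(x_i,\cdot):i\in S\}.$$
Condition on the samples indexed by $S$, and apply (F3) to the others with $N=|S|+\dim V_0$. Restoring the omitted samples costs at most $C|S|/m$. By a union bound, with probability at least $1-1/m$,
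$$\mathcal E(\pi_1f)-\mathcal E(f_\rho)\le2\{\mathcal E_{\mathbf z}(\pi_1f)-\mathcal E_{\mathbf z}(f_\rho)\}+C(|S|+nL^{d/2})L/m$$
for all $S$ and all $f\in V_S$.

Now take $S=\{i:|a_i|>A\}$. The function $f_a$ is within $m^{-2}$ of $V_S$. Since $|S|\le\sum_i|a_i/A|^q$, the penalty absorbs the term $C|S|L/m$. $\square$

### 3.6 Derivation of the learning rate

*Proof of Theorem 1.* We always have $\mathcal H\le1$ and $\mathcal S\le12$. The exceptional events of Propositions 2 and 3 therefore contribute at most $C/m$ to the expectation of (6). Propositions 1–3 now give the theorem. $\square$

## 4. Proof of Theorem 2

We show that an accurate minimizer must have a large enough penalty and a large enough width. These two conditions limit its coefficients so much that it cannot resolve a narrow bump.

### 4.1 Coefficient estimation

**Proposition 4.** *On $\mathcal A$, for every $0<\sigma\le1$ and every $a$ with $\nu\ge1$ nonzero entries,*
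$$\|a\|_1\le\exp\Big(C\min\big\{L\nu^{1/d},\ L^4(1+\sigma^2m^{2/d})\big\}\Big)\max_i|f_a(x_i)|.$$

*Proof.* Normalize $\|a\|_\infty=1$ and put $I_\sigma=\sum_ia_if_a(x_i)$. It suffices to bound $I_\sigma$ below by the reciprocal of an exponential of the stated form. If $\sigma\le m^{-6}$, separation gives $I_\sigma\ge1/2$. So assume $\sigma>m^{-6}$. With $\widehat a(\omega)=\sum_ia_ie^{\mathrm i\omega\cdot x_i}$,
$$I_\sigma=\Big(\frac{\sigma^2}{4\pi}\Big)^{d/2}\int|\widehat a(\omega)|^2e^{-\sigma^2|\omega|^2/4}\,d\omega.\tag{7}$$

*First bound.* Put $b_i=a_ie^{-|x_i|^2}$. By (7) and the power series of $e^{2x\cdot x'}$,
$$I_\sigma\ge\sigma^dI_1=\sigma^d\sum_\alpha\frac{2^{|\alpha|}}{\alpha!}\Big(\sum_ib_ix_i^\alpha\Big)^2.\tag{8}$$
Let $b_1^*\ge b_2^*\ge\cdots$ be the numbers $|b_i|$ in decreasing order, followed by zeros. Let $u$ be the least element of $\{1,2,4,\dots\}$ with
$$b_{2u}^*\le\theta_{2u}^2b_u^*/(2m).$$
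Multiplying the reverse inequalities for the smaller powers of two gives $b_u^*\ge m^{-Cu^{1/d}}$. In particular $u\le\nu$.

Let $T$ index the $t=\min\{2u,m\}$ largest $|b_i|$. Among the $u$ largest, at least $u/2\ge t/4$ have a common sign. Call their index set $T_+$. Since $|T\setminus T_+|<\dim\Pi_t$, some $P\in\Pi_t$ with $\|P\|_*=1$ vanishes at all $x_i$ with $i\in T\setminus T_+$.

By Lemma 1(c), $|P(x_i)|\ge\theta_{2u}$ for some $i\in T_+$. Hence
$$\Big|\sum_ib_iP(x_i)^2\Big|\ge\theta_{2u}^2b_u^*-mb_{2u}^*\ge\tfrac12\theta_{2u}^2b_u^*\ge m^{-C\nu^{1/d}}.$$
As $\|P^2\|_*\le1$, some moment $\sum_ib_ix_i^\alpha$ with $|\alpha|\le C\nu^{1/d}$ is at least this large in modulus. Since $\alpha!\le m^{C\nu^{1/d}}$, (8) gives the first bound.

*Second bound.* Choose $i$ with $|a_i|=1$. Let $\mathcal N$ index the other inputs with $\|x_j-x_i\|_\infty\le m^{-1/d}$, so that $|\mathcal N|\le CL$. Let $v_j$ be the unit vector in the direction $x_i-x_j$, and define
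$$\varphi(x)=\prod_{l=1}^d\operatorname{sinc}^N\big(em^{1/d}(x-x_i)_l\big)\prod_{j\in\mathcal N}\frac{\sin(v_j\cdot(x-x_j))}{\sin|x_i-x_j|},$$
where $\operatorname{sinc}t=\sin t/t$ and $N=\lceil CL^2\rceil$.

Then $\varphi(x_i)=1$, and $\varphi(x_j)=0$ for $j\in\mathcal N$. At the remaining inputs, $|\varphi|\le e^{-N}(2m^5)^{|\mathcal N|}\le1/(2m)$. Thus $|\sum_ja_j\varphi(x_j)|\ge1/2$.

The function $\varphi$ is the Fourier transform of a measure of total variation at most $e^{CL^2}$, supported in $\{|\omega|\le CL^2m^{1/d}\}$. So $|\widehat a|\ge e^{-CL^2}$ at some point of that ball. Since $\widehat a$ is $\sqrt d\,m$-Lipschitz, half of this bound persists on a ball of radius $e^{-C'L^2}$. Now (7) gives the second bound. $\square$

### 4.2 Propagation of smallness

Let $\Omega=[1/4,3/4]^d$. Fix a small $\eta>0$, to be chosen in terms of $\varepsilon,s,d$. From now on the threshold for $m$ may depend on $\eta$ and $\varepsilon$. We write $u\preceq v$ if $u\le m^{C\eta}v$ for large $m$, where $C$ depends only on $d$.

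**Lemma 4.** *Let $1\le K\le m^2$, and let $g$ be entire with $|g(z)|\le e^{K+|\operatorname{Im}z|^2/\sigma^2}$. Put*
$$E=\{x\in\mathbf I^d:|g(x)|>1\},\qquad\delta=m^{-2\eta}/W(K).$$
*Suppose that $x\in\Omega$ and $|E\cap(x+[-t,t]^d)|\le m^{-(d+1)\eta}t^d$ for all $t\ge\delta$. Then $|g(x+z)|\le e$ for all $z\in\mathbf C^d$ with $|z|\le\delta$.*

*Proof.* The function $u(z)=\log^+|g(x+z)|$ is subharmonic in each variable. Let $U(t)$ be its maximum over the box $\{|\operatorname{Re}z_l|,|\operatorname{Im}z_l|\le t\text{ for all }l\}$. With $\theta=m^{-\eta}$, we claim that
$$U(\theta t)\le C\theta\,U(t),\qquad\delta\le t\le1/4.\tag{9}$$

First let $|\operatorname{Re}z_l|\le t/2$ and $|\operatorname{Im}z_l|=\theta t$ for all $l$. In each variable, use harmonic measure for the upper or lower half of the square $[-t,t]^2$. Its density on the real segment is at most $1/(\pi\theta t)$, and the rest of the boundary has mass at most $C\theta$. Since $u$ vanishes at the real points of the box outside $E-x$,
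$$u(z)\le\{C\theta+(\theta t)^{-d}\theta^{d+1}t^d\}U(t)\le C\theta\,U(t).$$
Next let $z$ lie in the box of size $\theta t$, and use the rectangle $[-t/2,t/2]\times[-\theta t,\theta t]$ in each variable. Its short sides have harmonic measure at most $C\theta$. The preceding bound applies when all variables lie on the long sides. This proves (9).

For $t_0=w(K)/(4\sqrt d)$ we have $U(t_0)\le2K$. Let $j$ be least with $2K(C\theta)^j\le1$. Then $j\le C/\eta$, and by minimality
$$\theta^jt_0\ge\theta t_0/(2KC^{j-1})\ge\delta.$$
So (9) can be applied $j$ times, giving $U(\delta)\le1$. $\square$

### 4.3 Construction of the distribution

We may assume $\varepsilon<d/(3s+d)$. In the rest of the paper let
$$n=m^{1-\varepsilon}\Psi(m,q),\qquad W_*=n^{1/d}\min\{n^{1/(2d)},\bar q^{-1/2}\}.$$
Considering separately the two terms in the definition of $\Psi$ gives
$$m^{d/(3s+d)-\varepsilon}\le n\le m^{1/2-\varepsilon},\qquad W_*^{-2s}\ge m^\varepsilon\,n/m.\tag{10}$$

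Fix a smooth $\psi$ with values in $[0,1]$, supported in $[-1,1]^d$ and equal to $1$ on $[-1/2,1/2]^d$. For a small constant $c_2\le1/4$, define $\Delta$, $H$ and $v$ by
$$H=c_2\Delta^{s-d/2},\qquad H^2\Delta^d=\frac{16n}m,\qquad v=\begin{cases}c_2,&q\ge1/L,\\4\sqrt{n/m},&q<1/L.\end{cases}$$
Let $x$ be uniform on $\mathbf I^d$, and let $y=f_\rho(x)+\xi$ with
$$f_\rho(x)=v+H\psi((x-x_*)/\Delta),\qquad x_*=(1/3,\dots,1/3).$$
Here $\xi=\pm1/2$ with equal probabilities if $x\in\Omega$, and $\xi=0$ otherwise.

The Besov norm of $\psi(\cdot/\Delta)$ is at most $C\Delta^{d/p-r}=C\Delta^{d/2-s}$. Hence $\rho\in\mathcal M$ when $c_2$ is small.

We identify functions with their vectors of values at the inputs. The Euclidean inner product and norm of $\mathbf R^m$ are written $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_{\mathbf x}$. Put
$$h_0=m^{-\gamma\eta}n^{-1/d},$$
where $\gamma\ge2$ depends only on $d$ and is fixed in Section 4.4.

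**Lemma 5.** *Conditionally on any inputs in $\mathcal A$, the following hold with probability at least $1-m^{-2}$.*

*(a) For each $h\in[m^{-\eta-1/d},h_0]$ there are at least $c(m^{2\eta}h)^{-d}$ disjoint cubes $Q_j\subset[1/2,3/4]^d$ of half-side $m^{2\eta}h$, centred at inputs $t_j$, such that $\varphi_j=G_h(t_j,\cdot)$ satisfies*
$$\langle\xi,\varphi_j\rangle\le-\|\varphi_j\|_{\mathbf x}/5.$$

*(b) Let $N\ge1$ be an integer and $\sigma\in[m^{-2},1]$. Let $g=f_b+P$, where $b$ has at most $N$ nonzero entries, $\|b\|_1\le m^N$, and $P$ lies in a piecewise polynomial space of dimension at most $N$. Then*
$$\langle\xi,\pi_1g\rangle\le C\sqrt{NL}\,\Big(1+\sum_{x_i\in\Omega}(\pi_1g(x_i))^2\Big)^{1/2}.$$

*Proof.* (a) By Lemma 1(a) there are at least $c(m^{2\eta}h)^{-d}\ge cn$ disjoint cubes of this size centred at inputs. The sums $\sum_{x_i\in Q_j}\xi_i\varphi_j(x_i)$ are independent and symmetric. By the Paley–Zygmund inequality, each falls below minus half its standard deviation with probability at least $c$. So a fixed proportion of them do, except with probability $e^{-cn}$.

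Since $\|\varphi_j\|_{\mathbf x}\ge1$ and $\varphi_j\le\exp(-m^{4\eta})$ outside $Q_j$, the other inputs are negligible. Take a union bound over a grid of values of $h$ of mesh $m^{-6}$. Rounding $h$ up to the grid changes $\varphi_j$ by at most $Cm^{-4}$.

(b) Rounding $\sigma$ to a grid of mesh $m^{-N-5}$ changes $g$ by at most $m^{-2}$. After rounding, $g$ lies in one of $m^{CN}$ linear spaces of dimension at most $2N$. By (F3), the vectors $\pi_1g$ have a $2m^{-2}$-net with $m^{CN}$ elements. Apply Hoeffding's inequality, and take a union bound over this net and over $N$. $\square$

The events of Lemmas 1 and 5 hold together with probability at least $1-1/m$. Fix such a sample. **Suppose, for a contradiction,** that for some $0<\sigma\le1$ and $\lambda>0$ a minimizer $f=f_a$ of (1) satisfies
$$\|\pi_1f-f_\rho\|_\rho^2\le n/m.\tag{11}$$
Then $\|\pi_1f-v\|_\rho^2\le25n/m$. So the sets $E_t=\{x\in\mathbf I^d:|f(x)-v|>t\}$ satisfy
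$$|E_t|\le25n/(mt^2),\qquad0<t\le1/2.\tag{12}$$
Let $\zeta_i=y_i-f(x_i)$ be the residuals. Comparison with $a=0$ gives
$$\|\zeta\|_{\mathbf x}^2+m\lambda\sum_i|a_i|^q\le m,\qquad\|f\|_{\mathbf x}\le2\sqrt m.\tag{13}$$

### 4.4 Empirical error estimation

Define
$$K=L+\log(1+\|a\|_1),\qquad\delta=m^{-2\eta}/W(K),\qquad D_i=\sup_{z\in\mathbf C^d,\,|z|\le\delta}|f(x_i+z)-v|.$$
By Proposition 4 and (13),
$$K\le C\min\{Lm^{1/d},\ L^4(1+\sigma^2m^{2/d})\}.\tag{14}$$
By (3), Lemma 4 applies to $(f-v)/t$ whenever $1/m\le t\le1/2$.

**Lemma 6.** *We have $\sigma>m^{-\eta-1/d}$ and $\sum_{x_i\in\Omega}\min\{1,D_i^2\}\preceq n$.*

*Proof.* If $\sigma\le m^{-\eta-1/d}$, then $K\le CL^4$. Hence $|f|\le1/m$ outside the balls of radius $C\sigma L^2$ about the inputs. These balls have total volume $o(1)$. Since $f_\rho\ge4\sqrt{n/m}$, this contradicts (11).

It now follows from (14) that $\delta^{-d}\preceq m$. Fix $t\in[1/m,1/4]$. By Lemma 4, each $x_i\in\Omega$ with $D_i>et$ is the centre of a cube $Q$ of half-side at least $\delta$ with $|Q|\preceq|Q\cap E_t|$.

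Choose a disjoint subfamily of these cubes whose triples cover all such $x_i$. Each triple contains at most $C(m|Q|+L)\preceq m|Q|$ inputs. By (12),
$$\#\{i:x_i\in\Omega,\ D_i>et\}\preceq m|E_t|\le25n/t^2.$$
Summing over dyadic $t$ completes the proof. $\square$

Call a cube of Lemma 5(a) *good* if
$$\sum_{x_i\in Q_j}D_i^2\le m^{-3d\eta}.\tag{15}$$
By Lemma 6, at most $m^{C\eta}n$ cubes fail to be good, with $C$ independent of $\gamma$. Lemma 5(a) supplies at least $cm^{(\gamma-2)d\eta}n$ cubes. We fix $\gamma$ so large that, for each $h$, at least half of them are good.

On these cubes $f_\rho=v$, so $|\zeta_i-\xi_i|\le D_i$. By Cauchy–Schwarz and (13), every good cube satisfies
$$\langle\zeta,\varphi_j\rangle\le-\|\varphi_j\|_{\mathbf x}/6.\tag{16}$$

### 4.5 Estimation of the regularization parameter

Put $B=m^2$ if $\sigma\le h_0$. If $\sigma>h_0$, put
$$B=\exp\big(C_4L^3\min\{1/h_0,\ \sigma^2/h_0^2\}\big)$$
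with $C_4$ large. In both cases
$$\log B\preceq n^{1/d},\qquad W(\log(mB))\preceq\max\{1/\sigma,\ n^{1/d}\}.\tag{17}$$

**Proposition 5.** *We have $m\lambda B^q\ge m^{-3d\eta}$. If $q>0$, then $K\le\log B+CL/\bar q$.*

*Proof.* Take $h=\min\{\sigma,h_0\}$, and let $J\ge c(m^{2\eta}h)^{-d}$ be the number of good cubes. Put
$$g=-\frac16\sum_{j\text{ good}}\varphi_j/\|\varphi_j\|_{\mathbf x}.$$
The inner products between different $\varphi_j$ are at most $m\exp(-m^{4\eta})$. So (16) gives
$$\|\zeta-g\|_{\mathbf x}^2\le\|\zeta\|_{\mathbf x}^2-J/40.$$

We claim that some $b$ with at most $C(L/h)^d$ nonzero entries satisfies
$$\|f_b-g\|_{\mathbf I^d}\le m^{-2},\qquad m^2\|b\|_\infty\le B.$$
If $\sigma\le h_0$, then $g$ itself has this form.

If $\sigma>h_0$, write
$$\varphi_j(x)=G_\sigma(x,t_j)\,\mathbf Ee^{\mathrm i\omega\cdot(x-t_j)},\qquad\omega\sim N\big(0,2(h^{-2}-\sigma^{-2})I\big).$$
Restricting to $|\omega|\le L/h$ changes this by at most $e^{-cL^2}$. Let $T=L/(c_1h)$ and $k=\lceil\min\{T,\sigma^2T^2\}\rceil$. Then $k\ge L^2$ and $T\le W(k)\le2T$, so $W(k)^d\preceq n$. Group the $t_j$ into at most $Cw(k)^{-d}$ balls of radius $c_1w(k)$, and apply Lemma 2 to each group. This uses at most $CW(k)^d$ terms, with coefficients at most $m(Ck)^k$, and proves the claim.

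Now let $a'=(1-m^{-2})a+b$. Subadditivity for $q\le1$ and convexity for $q\ge1$ give
$$|a_i'|^q\le|a_i|^q+|m^2b_i|^q.$$
By (13), the residual sum of squares of $a'$ is $\|\zeta-g\|_{\mathbf x}^2+O(1/m)$. The minimality of $a$ therefore implies
$$J/50\le Cm\lambda(L/h)^dB^q,$$
which gives the first assertion. Together with (13), it yields $|a_i/B|^q\le m^2$, and hence the second. $\square$

### 4.6 Estimation of the width

**Proposition 6.** *If $q\ge1/L$, then $1/\sigma\preceq n^{1/d}$.*

*Proof.* Suppose $\sigma\le m^{-5\eta}h_0$. Then $K\le CL^2$ by Proposition 5. Take a good cube $Q_j$ for $h=h_0$. Put $h_1=(h_0^2-\sigma^2)^{1/2}$ and
$$g=\sum_ia_iG_{h_1}(t_j,x_i)\,G_\sigma(x_i,\cdot).$$
For $0<t<1$, replacing each $a_i$ by $(1-tG_{h_1}(t_j,x_i))a_i$ does not increase the penalty. Letting $t\to0$, minimality gives
$$\langle\zeta,g\rangle\ge0.\tag{18}$$

We have $G_{h_1}(t_j,u)G_\sigma(u,x)\le\varphi_j(x)$ for every $u$. Thus $|g|\le\exp(K-m^{4\eta})$ outside $Q_j$. Completing the square gives
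$$g(x)=\mathbf E\Big[e^{\mathrm i\omega\cdot(x-t_j)-\sigma^2|\omega|^2/4}f(x+\mathrm i\sigma^2\omega/2)\Big],\qquad\omega\sim N(0,2h_1^{-2}I).$$
By (3), the integrand is bounded by $e^K$. The event $|\omega|>m^{2\eta}/h_0$ has probability at most $\exp(-cm^{4\eta})$. Off this event, $\sigma^2|\omega|/2\le m^{-3\eta}\sigma\le\delta$.

Replacing $f$ by the constant $v$ in the expectation therefore gives
$$g(x_i)=v(h_1/h_0)^d\varphi_j(x_i)+O(D_i+m^{-2}),\qquad x_i\in Q_j.$$
By Lemma 1(a), $\|\varphi_j\|_{\mathbf x}^2\ge cmh_0^d$, and $Q_j$ contains at most $Cm^{1+2d\eta}h_0^d$ inputs. So (15) gives $\sum_{x_i\in Q_j}D_i=o(\|\varphi_j\|_{\mathbf x})$.

Finally, $|\zeta_i|\le1$ on $Q_j$ and $v=c_2$. By (16), $\langle\zeta,g\rangle\le-c\|\varphi_j\|_{\mathbf x}<0$, contradicting (18). $\square$

**Proposition 7.** *If $q<1/L$, then $K\le\log B+m^{C\eta}n^{1/d}$ and $1/\sigma\preceq n^{1/d}$.*

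*Proof.* Let $B'=m^{-3}$ if $\sigma\le h_0$, and $B'=B$ otherwise. Put
$$S=\{i:|a_i|>B'\},\qquad f_S=\sum_{i\in S}a_iG_\sigma(x_i,\cdot).$$

*Step 1: $|S|\preceq n$.* Since $q<1/L$, we have $(B')^q\ge e^{-5}B^q$. Proposition 5 then gives
$$|S|\preceq m\lambda\sum_i|a_i|^q.\tag{19}$$
As $|f_S(x_i)|\le2\sqrt m+mB$, Proposition 4 gives
$$K\le\log B+CL(1+|S|^{1/d}).\tag{20}$$

If $\sigma\le h_0$, then $|f-f_S|\le m^{-2}$. Otherwise, by Lemma 3 and (17), $f-f_S$ is within $m^{-2}$ of a piecewise polynomial space of dimension $\preceq n$. In either case, by (17) and (20), $f$ is within $m^{-2}$ of a function to which Lemma 5(b) applies with $N\preceq|S|+n$.

Because $mv^2=16n$, Lemma 6 gives $\sum_{x_i\in\Omega}(\pi_1f(x_i))^2\preceq n$. Lemma 1(a) gives $\|f_\rho\|_{\mathbf x}^2\le Cn$. Comparison with $a=0$ now yields
$$m\lambda\sum_i|a_i|^q\le\|y\|_{\mathbf x}^2-\|y-\pi_1f\|_{\mathbf x}^2\le\|f_\rho\|_{\mathbf x}^2+2\langle\xi,\pi_1f\rangle\preceq n+\sqrt{n(|S|+n)}.$$
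With (19), this proves $|S|\preceq n$. The bound on $K$ follows from (20).

*Step 2: the width.* We may assume $\sigma\le h_0$. Let $l$ be the least positive integer with $l^d>2|S|$, so that $l^d\preceq n$. It suffices to rule out $\sigma\le1/(lL)$.

Consider the points $u_\alpha=(\alpha+u)/l$, where $\alpha\in\{0,\dots,l-1\}^d$ and $u$ is uniform on $\mathbf I^d$. By (11), the set $\{f<v/2\}$ has measure at most $1/4$. So, with probability at least $1/2$, at least half of the $u_\alpha$ satisfy $f(u_\alpha)\ge v/2$.

The midpoints $(u_\alpha+u_{\alpha'})/2$ lie in $2^d$ translates of the same grid. By (10) and (12), the expected number of distinct midpoints at which $|f|>1$ is at most $Cl^dn/m\preceq m^{-2\varepsilon}$. This is $o(1)$ when $\eta$ is small.

We can therefore fix $u$ so that $|f|\le1$ at all midpoints, and $f(u_\alpha)\ge v/2$ for more than $|S|$ indices $\alpha$. On these indices form the matrix with entries
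$$e^{-|u_\alpha-u_{\alpha'}|^2/(4\sigma^2)}f_S\Big(\frac{u_\alpha+u_{\alpha'}}2\Big)=\sum_{i\in S}a_i\,e^{-|u_\alpha-x_i|^2/(2\sigma^2)}\,e^{-|u_{\alpha'}-x_i|^2/(2\sigma^2)}.$$
The right side shows that its rank is at most $|S|$.

Since $|f-f_S|\le m^{-2}$, the left side shows that its diagonal entries are at least $m^{-1/2}$. If $\sigma\le1/(lL)$, its other entries are at most $2e^{-L^2/4}$ in modulus. The matrix is then strictly diagonally dominant, so its rank exceeds $|S|$, a contradiction. $\square$

### 4.7 Derivation of the lower bound

*Proof of Theorem 2.* Propositions 5–7 show that, for every $q\ge0$,
$$1/\sigma\preceq n^{1/d},\qquad K\le\log B+K_1\quad\text{with}\quad K_1\preceq\min\{n^{1/d},1/\bar q\}.$$
For $q\ge1/L$ we have used $L/\bar q\le L^2\preceq1$. By (17),
$$W(K)\le W(\log B)+K_1+\sqrt{K_1}/\sigma\preceq W_*.$$
Since $c_2^2\Delta^{2s}=16n/m$, (10) now gives
$$\Delta/\delta\preceq\Delta W_*\le Cm^{-\varepsilon/(2s)}.$$

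Take $t=H/8$, which lies in $[1/m,1/2]$. If $\eta$ is small enough in terms of $\varepsilon,s,d$, then (12) gives
$$|E_t|\le100\Delta^d\le m^{-(d+1)\eta}\delta^d.$$
Thus the hypothesis of Lemma 4 holds for $(f-v)/t$ at every point of $\Omega$, and
$$|f-v|\le eH/8<H/2\qquad\text{on }\Omega.$$
But $f_\rho=v+H$ on a cube of volume $\Delta^d$ contained in $\Omega$. Therefore
$$\|\pi_1f-f_\rho\|_\rho^2\ge H^2\Delta^d/4=4n/m.$$
This contradicts (11). Since $n/m=m^{-\varepsilon}\Psi(m,q)$, the theorem follows. $\square$
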